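# EXISTENCE OF PARETO SOLUTIONS IS UNDECIDABLE FOR MULTIOBJECTIVE INTEGER LINEAR FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective fractional programs with integer variables and affine numerators, denominators and constraints. We prove that no algorithm decides whether such a program has a Pareto solution. This holds with a fixed number of variables and objectives, with feasible set $\mathbb N^n$, and with all objective values in $[0,1]$. For the same programs, ε-Pareto solutions can be computed in polynomial time for every rational $\varepsilon>0$. We show more generally that the coordinate projections of the Pareto sets of programs on $\mathbb N^n$ are exactly the recursively enumerable sets. We also characterize existence by a multiplier condition that needs no constraint qualification, and deduce that existence is decidable when at most two different nonconstant denominators occur.

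2020 *Mathematics Subject Classification.* Primary: 90C32; Secondary: 90C29, 90C10, 03D35.

*Key words and phrases.* Fractional programming; Pareto solutions; ε-Pareto solutions; integer programming; undecidability.

## 1. Introduction

A vector optimization problem with bounded objectives need not have a Pareto solution. This is a main reason for studying ε-Pareto solutions, as in Loridan [12] and, for fractional objectives, in Liu and Yokoyama [11], Gupta, Shiraishi and Yokoyama [6] and Huong [8]. It is natural to ask whether one can at least recognize the problems in which the tolerance $\varepsilon$ can be dispensed with.

Much is known about neighbouring questions. For sufficient conditions for existence on unbounded sets, see Nghi, Kien and Tuyen [14] and the references there. With real variables and rational polynomial data, existence is decidable by Tarski's theorem. With integer variables and linear objectives on a polytope, De Loera, Hemmecke and Köppe [3] count the Pareto optima in polynomial time when the numbers of variables and objectives are fixed. For algorithms with integer variables and linear fractional objectives, see [1]. On the negative side, Jeroslow [9] proved that integer programming with quadratic constraints is undecidable. In his setting the feasibility question is already undecidable.

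We study the fractional program of [6] with affine data and abstract constraint set $\mathbb Z^n$. We drop the boundedness assumptions made there on numerators and denominators. In this class, feasibility is a problem of integer linear programming, and so is testing a given point for Pareto optimality. Our main result, Theorem 4.1, is that the existence of a Pareto solution is nevertheless undecidable. This holds even for a fixed number of ratios with values in $[0,1]$ on a fixed orthant $\mathbb N^n$, when only the constant terms vary. For that family an ε-Pareto solution can be found in time polynomial in the binary length of the data and of $\varepsilon>0$. To our knowledge, undecidability was not previously known for this class.

Section 2 fixes the terminology and states the results we quote. In Section 3, the parametric approach of Dinkelbach [5], in the multiobjective form of [6, Lemma 4.1], is used to characterize solvable problems and to decide the case of two denominators. Section 4 proves the main theorem.

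## 2. Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$. Inequalities between vectors, including strict ones, are componentwise. We consider

$$\text{(FP)}\qquad \text{Minimize}\quad \phi(x)=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right)\quad\text{subject to}\quad x\in S=X\cap\mathbb Z^n .$$

Here $X$ is a rational polyhedron, the $f_i$ and $g_i$ are affine with rational coefficients, $S\ne\emptyset$, and $g_i>0$ on $S$.

Let $K$ be the recession cone of $X$, and let $K^*=\{\zeta:\zeta\cdot d\ge0\text{ for all }d\in K\}$. Since $S+(K\cap\mathbb Z^n)\subseteq S$, we have $\nabla g_i\in K^*$. For $v\in\mathbb Q^p$, the set

$$S(v)=\{x\in S:\phi(x)\le v\}=\{x\in S: f_i(x)-v_ig_i(x)\le0,\ 1\le i\le p\}$$

consists of the integer points of a rational polyhedron.

**Definition 2.1.** Let $\varepsilon\in\mathbb R^p$, $\varepsilon\geq 0$. A point $\bar x\in S$ is an *ε-Pareto solution* if no $x\in S$ satisfies both $\phi(x)\le\phi(\bar x)-\varepsilon$ and $\phi(x)\ne\phi(\bar x)-\varepsilon$. For $\varepsilon=0$ it is a *Pareto solution*. The problem is *solvable* if it has a Pareto solution.

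**Definition 2.2.** (FP) is in *normal form* if $S=\mathbb N^n$ and, for each $i$, all coefficients of $f_i$ and of $g_i-f_i$ belong to $\mathbb N$ and $g_i(0)\ge1$. In that case $0\le\phi_i\le1$.

We use the theorems of the alternative for linear systems and the following four results.

**(F1)** [17, Chapter 16]. If $Y$ is a rational polyhedron with recession cone $L$, then $Y\cap\mathbb Z^n=B+(L\cap\mathbb Z^n)$ for some finite $B\subseteq Y\cap\mathbb Z^n$.

**(F2)** [10]. An algorithm finds an integer solution of a rational system of linear inequalities or reports that there is none. For fixed $n$ it runs in polynomial time.

**(F3)** [4]. It is decidable, and in NP, whether a rational system consisting of linear inequalities and one quadratic inequality has an integer solution.

**(F4)** (Davis–Putnam–Robinson–Matiyasevich [2, 13]). Every recursively enumerable subset of $\mathbb N^m$ is a coordinate projection of the set of zeros in some $\mathbb N^{m+r}$ of a polynomial with integer coefficients.

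Strict inequalities are allowed in (F2) and (F3), as one sees by clearing denominators.

## 3. Characterization of Solvable Problems

We first record that approximate solutions are easy to obtain. The argument is a routine threshold search, in the spirit of [15].

**Proposition 3.1.** *Suppose that $0\le\phi_i\le1$ on $S$ for all $i$. Given $x^0\in S$ and a rational $\varepsilon>0$, one can compute $\bar x\in S$ with $\phi(\bar x)\le\phi(x^0)$ such that*

$$x\in S,\quad \phi(x)\le\phi(\bar x)\quad\Longrightarrow\quad \phi(x)>\phi(\bar x)-\varepsilon .$$

*In particular, $\bar x$ is an ε-Pareto solution. For fixed $n$ the computation takes polynomial time.*

*Proof.* Start from $v=\phi(x^0)$. For $i=1,\dots,p$ in turn, replace $v_i$ by $v_i-k\varepsilon_i$, where $k\in\mathbb N$ is the largest number for which $S(v)$ remains nonempty. Since $k\le1/\varepsilon_i$, bisection finds it with $O(\log(2+1/\varepsilon_i))$ applications of (F2). Finally choose $\bar x\in S(v)$.

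A point $x\in S$ with $\phi(x)\le\phi(\bar x)$ and $\phi_i(x)\le\phi_i(\bar x)-\varepsilon_i$ would have permitted a larger $k$ at step $i$. □

The next condition resembles the first-order condition for continuous linear fractional problems (see [18]). Here it characterizes the existence of a solution, and the point $x$ in it need not itself be a solution.

**Proposition 3.2.** *(FP) is solvable if and only if there are $x\in S$ and $\lambda\in\mathbb R^p$, $\lambda>0$, such that*

$$\sum_{i=1}^p\lambda_i\big(\nabla f_i-\phi_i(x)\nabla g_i\big)\in K^*. \tag{3.1}$$

*Proof.* For $x\in S$ put $v=\phi(x)$, and let $A$ be the rational matrix with rows $\nabla f_i-v_i\nabla g_i$. By Tucker's theorem of the alternative, (3.1) holds for some $\lambda>0$ if and only if no $d\in K$ satisfies $Ad\le0$, $Ad\ne0$. If such a $d$ exists, it can be chosen integral, and then $x+d$ dominates $x$. So every Pareto solution satisfies (3.1).

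Conversely, assume (3.1). By (F1) there is a finite nonempty $B\subseteq S(v)$ such that every point of $S(v)$ is $b+d$ with $b\in B$, $d\in K$ and $Ad\le0$. Then $Ad=0$, and hence

$$\phi_i(b+d)-v_i=\frac{f_i(b)-v_ig_i(b)}{g_i(b+d)}\ \ge\ \frac{f_i(b)-v_ig_i(b)}{g_i(b)}=\phi_i(b)-v_i .$$

The inequality holds because the numerator is nonpositive and $g_i(b+d)\ge g_i(b)>0$.

Choose a point of $B$ that is not dominated within $B$. By the inequality, it is not dominated within $S(v)$. Any point of $S$ dominating it would lie in $S(v)$, so it is a Pareto solution. □

The following theorem covers all bicriteria problems, and it allows any number of additional linear objectives.

**Theorem 3.1.** *Solvability is decidable for the problems (FP) in which, up to positive constant factors, at most two different nonconstant denominators occur.*

*Proof.* After rescaling, partition the indices into sets $I_0,I_1,I_2$ with $g_i=1$ on $I_0$ and $g_i=G_l$ on $I_l$ for $l=1,2$. If $I_l$ is empty, take $G_l=1$. Compute rational generators $(\lambda^j,\mu^j)$, $1\le j\le N$, of the polyhedral cone

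$$W=\Big\{(\lambda,\mu)\in\mathbb R^p_+\times\mathbb R^2:\ \sum_i\lambda_i\nabla f_i-\mu_1\nabla G_1-\mu_2\nabla G_2\in K^*\Big\}.$$

Let $\zeta_j\in K^*$ be the vector in this definition that corresponds to $(\lambda^j,\mu^j)$. Put

$$\ell_j=\sum_{i\in I_1}\lambda^j_if_i-\mu^j_1G_1,\qquad \ell'_j=\sum_{i\in I_2}\lambda^j_if_i-\mu^j_2G_2,\qquad \pi_j=(\ell_j,\ell_j').$$

Call $J\subseteq\{1,\dots,N\}$ *full* if $\sum_{j\in J}\lambda^j>0$. Since $\nabla G_l\in K^*$, decreasing $\mu$ preserves membership in $W$. Proposition 3.2 therefore says that (FP) is solvable if and only if

$$\sum_{j\in J}c_j\pi_j(x)\le0\quad\text{for some }x\in S,\text{ some full }J\text{ and some }c_j>0. \tag{3.2}$$

We may assume that $\{1,\dots,N\}$ is full, since otherwise (3.2) fails. Compute a finite set $E$ of integral generators of $K_0=\{d\in K:\nabla f_i\cdot d=0,\ i\in I_0\}$. Write $\ell_J=(\ell_j)_{j\in J}$ and $\ell'_J=(\ell'_j)_{j\in J}$. Consider two conditions.

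**(A)** For some $x\in S$, a nonnegative combination of $\pi_1(x),\dots,\pi_N(x)$ is $<0$.

**(B)** Relation (3.2) holds with $x$ and $J$ for which either one of $\ell_J(x)$, $\ell'_J(x)$, $\ell_J(x)+\ell'_J(x)$ is zero, or both $\ell_J(x)$ and $\ell'_J(x)$ are multiples of $(\nabla\ell_j\cdot e)_{j\in J}$ for some $e\in E$.

Each condition implies (3.2). For (A), add a small positive number to every coefficient.

Both conditions are decidable. In (A), two vectors suffice by Carathéodory's theorem. So (A) says that for some $j,k$ and $x\in S$, either $\pi_j(x)<0$ or

$$\ell_j(x)<0\le\ell_j'(x),\qquad \ell'_k(x)<0\le\ell_k(x),\qquad \ell_j(x)\ell_k'(x)>\ell_k(x)\ell_j'(x).$$

This is decided by (F3). In (B), each additional requirement is linear in $x$ and places all $\pi_j(x)$, $j\in J$, on one line through the origin. Whether a positive combination of them is $\le0$ then depends only on the signs of their coordinates. So (B) is decided by finitely many applications of (F2).

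It remains to prove (B) when (3.2) holds and (A) fails. Take $x,J,c_j$ from (3.2). Since (A) fails, there is a nonzero rational $\gamma\in\mathbb R^2_+$ with $\gamma\cdot\pi_j(x)\ge0$ for all $j$. By (3.2), $\gamma\cdot\pi_j(x)=0$ for $j\in J$.

If $\gamma_1\gamma_2=0$, or $\gamma_1=\gamma_2$, or $\ell_J(x)=0$, then (B) holds. Assume that none of these occurs. Then $\sum_J c_j\pi_j(x)=0$, so $\ell_J(x)$ has entries of both signs.

Put $\gamma_0=0$. The inequalities $\gamma\cdot\pi_j(x)\ge0$ say that a certain linear function is nonnegative on $W$. By Farkas' lemma there are a rational $d\in K$ and numbers $\delta_i\ge0$ with

$$\nabla G_l\cdot d=\gamma_lG_l(x)\quad(l=1,2),\qquad \nabla f_i\cdot d+\delta_i=\gamma_lf_i(x)\quad(i\in I_l,\ l=0,1,2).$$

For $j\in J$ we obtain $0=\gamma\cdot\pi_j(x)=\zeta_j\cdot d+\lambda^j\cdot\delta$. Hence $\zeta_j\cdot d=0$ and, as $J$ is full, $\delta=0$. Thus

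$$d\in K_0,\qquad \nabla\ell_j\cdot d=\gamma_1\ell_j(x),\qquad \nabla\ell_j'\cdot d=\gamma_2\ell_j'(x).$$

Write $d$ as a positive combination of some elements of $E$. For one of them, say $e$, the numbers $e_j=\nabla\ell_j\cdot e$, $j\in J$, are not all zero. Also $\zeta_j\cdot e=0$, so $\nabla\ell'_j\cdot e=-e_j$ for $j\in J$. Let

$$C=\frac{\max_{j\in J}|e_j|}{\min\{|\ell_j(x)|:j\in J,\ \ell_j(x)\ne0\}}.$$

Multiply $\gamma$ and $d$ by a large integer so that $d$ is integral, $d-e\in K$ and $\gamma_1>C$. Then $x^\pm=x+d\pm e$ belong to $S$, and for $j\in J$,

$$\pi_j(x^\pm)=\ell_j(x)\,q\pm e_j(1,-1),\qquad q=(1+\gamma_1,\ -\gamma_1-\gamma_1/\gamma_2).$$

Note that $\theta=q_1+q_2=1-\gamma_1/\gamma_2\ne0$. Since (A) fails at $x^\pm$, there are nonzero $\omega^\pm\in\mathbb R^2_+$ such that

$$\alpha^\pm\ell_j(x)\pm\beta^\pm e_j\ge0\quad(j\in J),\qquad\text{where }\ \beta^\pm=\omega^\pm_1-\omega^\pm_2,\quad \alpha^\pm=\beta^\pm q_1+\omega_2^\pm\theta. \tag{3.3}$$

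As $\ell_J(x)$ has entries of both signs, $|\alpha^\pm|\le C|\beta^\pm|$. Hence $\beta^\pm\ne0$, for otherwise $\omega^\pm=0$. Since $q_1>C$, the identity $\omega_2^\pm\theta=\alpha^\pm-\beta^\pm q_1$ shows that $\beta^+$ and $\beta^-$ both have the sign of $-\theta$.

Divide the two inequalities in (3.3) by $|\beta^+|$ and $|\beta^-|$, respectively, and add them. The result says that a multiple of $\ell_J(x)$ is nonnegative, so this multiple is zero. Both inequalities are therefore equalities, and the nonzero vector $(e_j)_{j\in J}$ is proportional to $\ell_J(x)$. Since $\ell_J'(x)=-(\gamma_1/\gamma_2)\ell_J(x)$, condition (B) holds. □

## 4. Undecidability

We show first that the attainment of a Pareto solution can impose certain nonlinear conditions on integer variables. We then show that these conditions suffice to express multiplication.

**Definition 4.1.** A *test* is a set of the form

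$$T(Q)=\{y\in\mathbb N^m: Q(\tau,y)>0\text{ for some }\tau\in[0,1]^k\},$$

where $Q$ is a polynomial with rational coefficients that is affine in $y$. A set is *representable* if it is a coordinate projection of a finite intersection of tests.

To *freeze* a ratio means to include both it and its negative among the objectives. A point can then be dominated only by points at which that ratio has the same value.

**Lemma 4.1.** *Given finitely many tests in $\mathbb N^m$, one can construct a problem (FP) whose first variables $y_1,\dots,y_m$ are frozen and whose Pareto set projects exactly onto the intersection of the tests.*

*Proof.* We begin with one test $T(Q)$. Put $y_0=1$ and $\sigma=\sum_{j=0}^my_j$, and write $Q=\sum_{j=0}^my_jq_j(\tau)$. After multiplying $Q$ by a positive rational number, we may assume that the absolute values of the coefficients of each $q_j$ add up to at most $1/4$. Define

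$$P_j(t)=\tfrac12+q_j(\tau)-t_j\quad(0\le j\le m),\qquad t=(t_0,\dots,t_{m+k}),\quad \tau=(t_{m+1},\dots,t_{m+k}).$$

Write $P_j=\sum_{|\alpha|\le D}P_{j\alpha}t^\alpha$ with an integer $D\ge1$. For each multi-index $\alpha\ne0$, choose an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$, and let $\alpha^-$ be obtained by lowering that entry by one. Put $M=2D\sigma$, which is affine in $y$.

Besides $y$, the problem has the nonnegative integer variables

$$s,\qquad \xi_i\ \ (0\le i\le m+k),\qquad u_j,\ z_{j\alpha}\ \ (0\le j\le m,\ |\alpha|\le D).$$

Its constraints are

$$s\ge1,\qquad \xi_i\le s,\qquad u_j\le\xi_j,\qquad z_{j\alpha}\le z_{j\alpha^-}\ \ (\alpha\ne0),\qquad \sum_\alpha P_{j\alpha}z_{j\alpha}\le0. \tag{4.1}$$

We freeze $y_1,\dots,y_m$ and the ratios

$$t_i=\frac{\xi_i}{s},\qquad c_j=\frac{u_j}{s+M+y_j},\qquad r_{j\alpha}=\frac{\xi_{i(\alpha)}+z_{j\alpha}}{s+z_{j\alpha^-}}\quad(\alpha\ne0). \tag{4.2}$$

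There is one further objective,

$$\psi=\frac{\sigma/2-\sum_ju_j-Z}{s+M},\qquad\text{where } Z=\sum_{j=0}^m z_{j0}.$$

The *fibre* of a feasible point is the set of feasible points with the same frozen values. A point is a Pareto solution if and only if it minimizes $\psi$ on its fibre. From (4.2),

$$\psi=-\sum_jc_j+\frac{\delta-Z}{s+M},\qquad \delta=\frac\sigma2-\sum_jc_jy_j, \tag{4.3}$$

and $\delta$ and $M$ are constant on each fibre. By (4.1), all ratios in (4.2) lie in $[0,1]$, and

$$c_j\le t_j,\qquad |r_{j\alpha}-t_{i(\alpha)}|=\frac{|z_{j\alpha}-t_{i(\alpha)}z_{j\alpha^-}|}{s+z_{j\alpha^-}}\le\frac Zs. \tag{4.4}$$

*Every Pareto solution has $y\in T(Q)$.* We compare a Pareto solution with two kinds of points in its fibre.

First fix $j$, and define $d_0=1$ and $d_\alpha=r_{j\alpha}d_{\alpha^-}$. Suppose that $\sum_\alpha P_{j\alpha}d_\alpha\le0$. Add to $(z_{j\alpha})_\alpha$ a positive multiple of $(d_\alpha)_\alpha$ with integer entries. This preserves (4.1) and the frozen values, and it increases $Z$. So it decreases $\psi$, which is impossible. Hence $\sum_\alpha P_{j\alpha}d_\alpha>0$.

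The numbers $d_\alpha$ and $t^\alpha$ are products of $|\alpha|$ factors in $[0,1]$, and corresponding factors differ by at most $Z/s$. Thus $|d_\alpha-t^\alpha|\le DZ/s$. The absolute values of the coefficients of $P_j$ add up to at most $2$. It follows that

$$P_j(t)>-2DZ/s\qquad(0\le j\le m). \tag{4.5}$$

Next let $\kappa=1+\prod_j(s+M+y_j)$. Replace $(s,\xi,z)$ by $\kappa(s,\xi,z)$, and replace $u_j$ by $c_j(\kappa s+M+y_j)$. The latter number is the integer $u_j+c_j(\kappa-1)s$, and it is at most $\kappa u_j\le\kappa\xi_j$. So the new point is feasible and lies in the same fibre. By (4.3), $\psi$ changes by

$$-\frac{(\kappa-1)(\delta s+MZ)}{(\kappa s+M)(s+M)}.$$

This cannot be negative, so $\delta\le-MZ/s$. Together with (4.4), (4.5) and $y_0=1$, this gives

$$Q(\tau,y)=\sum_jy_jP_j(t)+\sum_jy_jt_j-\frac\sigma2>-\frac{MZ}{s}-\delta\ge0.$$

*Every $y\in T(Q)$ occurs in a Pareto solution.* Choose a rational $\tau\in[0,1]^k$ with $Q(\tau,y)>0$. Then choose rational $t_0,\dots,t_m$ with

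$$0\le t_j<\tfrac12+q_j(\tau),\qquad \sum_jy_jt_j>\sigma/2.$$

Let $s$ be a multiple of the denominators of all the $t_i$, and put $\xi=st$, $u_j=\xi_j$, $z=0$. This point is feasible. Since $c_j\to t_j$ as $s\to\infty$, we can take $s$ so large that $\delta<0$.

Throughout the fibre of this point, $r_{j\alpha}=t_{i(\alpha)}$. This forces $z_{j\alpha}=t_{i(\alpha)}z_{j\alpha^-}$, and hence $z_{j\alpha}=t^\alpha z_{j0}$. The last constraint in (4.1) becomes $P_j(t)z_{j0}\le0$. Since $P_j(t)>0$, we have $z=0$ on the whole fibre. By (4.3), $\psi$ is then an increasing function of $s$ on the fibre. A point of the fibre with the smallest $s$ is therefore a Pareto solution.

For several tests, give each test its own variables $s,\xi,u,z$, constraints and objectives, so that only $y$ is shared. Each fibre is then a product. A point is a Pareto solution exactly when each block minimizes its own $\psi$, and the assertion follows. □

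The constraints can be removed by exact fractional penalties that involve no penalty parameter.

**Lemma 4.2.** *The problem in Lemma 4.1 can be replaced by a problem in normal form whose Pareto set has the same projection. In the new problem, a point can still be dominated only by points with the same $y$.*

*Proof.* Use $s-1$ as the variable in place of each $s$. Every frozen ratio is then of the form $h/g$, where $h,g$ are affine with coefficients in $\mathbb N$ and $g(0)\ge1$. Replace its two objectives by $h/(h+g)$ and $g/(h+g)$. Likewise $1-\psi=h/g$ with

$$h=2(s+M)-\sigma+2\sum_ju_j+2Z,\qquad g=2(s+M),$$

and these functions have coefficients in $\mathbb N$. Replace $\psi$ by $g/(h+g)$. Each new objective is a strictly increasing function of the one it replaces, so the Pareto set is unchanged.

Clear denominators and introduce slack variables in $\mathbb N$. Each constraint becomes an equation $\ell^+=\ell^-$, where $\ell^\pm$ are affine with coefficients in $\mathbb N$. Delete this equation, and add two new variables $w^+,w^-\in\mathbb N$ and the two objectives

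$$\frac{1+w^\pm+\ell^\pm}{2+2w^\pm+\ell^++\ell^-}=\frac12\pm\frac{\ell^+-\ell^-}{2(2+2w^\pm+\ell^++\ell^-)}.$$

If $\ell^+>\ell^-$, increasing $w^+$ improves one objective and changes no other. If $\ell^+<\ell^-$, the same holds for $w^-$. So every Pareto solution satisfies the equation.

At a point satisfying the equation, both new objectives equal $1/2$. Any point dominating it must therefore satisfy the equation too. Thus the new Pareto solutions are the old ones, extended by their slack values and by arbitrary $w^\pm$. The new problem is in normal form and retains the objectives $y_j/(1+y_j)$ and $1/(1+y_j)$. □

Representable relations are closed under conjunction and existential quantification. They include all linear equations and inequalities with integer coefficients.

A test is a reverse convex constraint, since its complement in $\mathbb N^m$ is cut out by a convex set. In particular, $w\ge x^2$ is not a test. We get around this by means of the infinite set

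$$\Gamma=\{(a,b)\in\mathbb N^2:a^2-2b^2=1\}.$$

Hildebrand and Göß [7, Example 23] observed that Pell equations can be described by reverse convex constraints.

**Lemma 4.3.** *The set $\Gamma$ is representable, and so are the two relations*

$$(a,b)\in\Gamma,\ \ w=(a+1)x\qquad\text{and}\qquad (a,b)\in\Gamma,\ \ w=bx.$$

*Proof.* We have $1+2\tau^2\ge2\sqrt2\,\tau$, with equality at $\tau=1/\sqrt2$. So the polynomial $2a\tau-b(1+2\tau^2)$ defines the test $a>\sqrt2\,b$. When this test holds, the maximum over $[0,1]$ of

$$4b\tau-2(a+\tfrac54)\tau^2-(a-\tfrac54)$$

equals $(2b^2-a^2+\frac{25}{16})/(a+\frac54)$. The two tests together say that $0<a^2-2b^2<25/16$, so they define $\Gamma$.

Now put

$$G(\tau;a,b)=2(a+1)\tau^2-4b\tau+a-1,\qquad \eta(\tau)=1-2\tau^2 .$$

For $(a,b)\in\Gamma$, write $A=a+1$ and $\tau_0=b/A\in[0,1]$. The Pell equation gives

$$G(\tau;a,b)=2A(\tau-\tau_0)^2,\qquad \eta(\tau_0)=2/A. \tag{4.6}$$

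Fix $e\in\{0,1\}$, and note that $A\tau_0^e$ equals $a+1$ for $e=0$ and $b$ for $e=1$. Put

$$R_\pm(\tau)=\eta(\tau)\pm\big(4x\tau^e-2w\eta(\tau)\big).$$

Then

$$R_\pm(\tau_0)=\frac2A\Big(1\pm2(xA\tau_0^e-w)\Big).$$

These two numbers are odd multiples of $2/A$. Both are positive if and only if $w=xA\tau_0^e$. It is therefore enough to represent the condition $R(\tau_0)>0$ for $R=R_+$ and for $R=R_-$.

On $[0,1]$, both $|R|$ and $|dR/d\tau|$ are at most $L=8(1+x+w)$. Introduce a second pair $(a',b')\in\Gamma$, subject to the linear inequality

$$B:=a'+1\ge A+18L .$$

Such a pair always exists, and $B\ge144$. Let $\tau'_0=b'/B$, and consider

$$Q(\tau,\tau')=\eta(\tau')^6R(\tau)-G(\tau;a,b)-G(\tau';a',b').$$

This polynomial is affine in $(a,b,a',b',x,w)$, so it defines a test. We claim that it is positive somewhere on $[0,1]^2$ if and only if $R(\tau_0)>0$.

If $R(\tau_0)>0$, then $Q(\tau_0,\tau_0')>0$ by (4.6). Otherwise $R(\tau_0)\le-2/A$. Suppose that nevertheless $Q(\tau,\tau')>0$. Then $R(\tau)>0$, so $|\tau-\tau_0|\ge2/(AL)$. Hence

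$$G(\tau;a,b)\ge\frac{8}{AL^2}\ge\frac8{B^3}.$$

Let $\Delta=|\tau'-\tau_0'|$. Then $|\eta(\tau')|\le\min\{1,\ 2/B+4\Delta\}$. If $\Delta\ge1/B$, we get

$$\eta(\tau')^6R(\tau)\le36L\Delta^2\le2B\Delta^2=G(\tau';a',b').$$

If $\Delta<1/B$, we get

$$\eta(\tau')^6R(\tau)\le\Big(\frac6B\Big)^6\frac B{18}=\frac{2592}{B^5}\le\frac8{B^3}\le G(\tau;a,b).$$

In both cases $Q(\tau,\tau')\le0$, a contradiction. □

The next step passes from multiplication by elements of a sparse sequence to general multiplication. This idea is used by Pheidas [16] with powers of a prime. Congruences for Pell solutions are classical in work on Hilbert's tenth problem [2, 13].

**Lemma 4.4.** *Every recursively enumerable subset of $\mathbb N^m$ is representable.*

*Proof.* We claim that $w=x^2$ if and only if there are $(a,b),(a',b'),(a'',b'')\in\Gamma$ and $h,k,i,j\in\mathbb N$ such that

$$\begin{gathered}x\le b'',\qquad 2b''x+2w<a-1,\\ h=w+i(a-1),\qquad k=x+j(a-1),\\ a'=1+h(a-1),\qquad b'=kb.\end{gathered} \tag{4.7}$$

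Assume (4.7). Then $a>1$ and $a'^2-1=2k^2b^2=k^2(a^2-1)$. Dividing by $a-1$ gives

$$h(a'+1)=k^2(a+1).$$

Reducing modulo $a-1$ gives $2w\equiv2x^2$. Since $|2w-2x^2|\le2w+2b''x<a-1$, we conclude that $w=x^2$.

Conversely, let $w=x^2$. Choose $(a'',b'')$ and then $(a,b)$ so that the first line of (4.7) holds. Define

$$a'+b'\sqrt2=(a+b\sqrt2)^x .$$

Then $(a',b')\in\Gamma$. Moreover $a'=T_x(a)$ and $b'=bU_{x-1}(a)$, where $T_x$ and $U_{x-1}$ are the Chebyshev polynomials and $U_{-1}=0$. They have integer coefficients and satisfy

$$T_x(1)=1,\qquad T_x'(1)=x^2,\qquad U_{x-1}(1)=x.$$

Hence the nonnegative integers $h=(a'-1)/(a-1)$ and $k=U_{x-1}(a)$ are congruent to $w$ and $x$, respectively, modulo $a-1$. Since $0\le w,x<a-1$, the quotients $i$ and $j$ are nonnegative. This proves the claim.

Every product in (4.7) is covered by Lemma 4.3, because $(a-1)h=(a+1)h-2h$, and likewise for $i$ and $j$. So squaring is representable. The identity $(x+y)^2=x^2+2xy+y^2$ shows that multiplication is representable.

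A polynomial equation over $\mathbb N$ can be written with nonnegative coefficients on both sides. It can then be split into additions and multiplications by introducing further variables. Now apply (F4). □

We can now prove the main result.

**Theorem 4.1.**

(i) *A subset of $\mathbb N^m$ is recursively enumerable if and only if it is the projection, onto the first $m$ coordinates, of the Pareto set of a problem (FP) in normal form.*

(ii) *There are fixed $n$ and $p$ and problems $(\mathrm{FP})_\nu$, $\nu\in\mathbb N$, in normal form with $n$ variables and $p$ objectives, such that no algorithm decides from $\nu$ whether $(\mathrm{FP})_\nu$ is solvable. The coefficients of the variables do not depend on $\nu$, and the constant terms are affine in $\nu$.*

(iii) *For this family, an ε-Pareto solution can be computed in time polynomial in the binary lengths of $\nu$ and of the rational vector $\varepsilon>0$. However, no computable function $\mathbb N\to\mathbb N$ bounds the norm of the smallest Pareto solution of every solvable $(\mathrm{FP})_\nu$.*

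*Proof.* (i) Every recursively enumerable set is such a projection, by Lemmas 4.4, 4.1 and 4.2.

For the converse, let $\bar x\in S$ and $v=\phi(\bar x)$. Then $\bar x$ is a Pareto solution exactly when none of the $p$ systems

$$x\in S(v),\qquad f_i(x)-v_ig_i(x)<0$$

has a solution. By (F2), membership in the Pareto set is decidable. Its projections are therefore recursively enumerable.

(ii) Let $H\subseteq\mathbb N$ be recursively enumerable but undecidable. Take the problem constructed for $H$ by Lemmas 4.4, 4.1 and 4.2, and obtain $(\mathrm{FP})_\nu$ by substituting $y_1=\nu$. This affects only the constant terms and preserves the normal form.

In the original problem, a point can be dominated only by points with the same $y_1$. So the Pareto set of $(\mathrm{FP})_\nu$ is the slice $y_1=\nu$ of the original Pareto set. It is nonempty if and only if $\nu\in H$.

(iii) The first assertion is Proposition 3.1 with $x^0=0$. If a computable bound existed, we could test the finitely many points within that bound as in (i), contradicting (ii). □

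## Concluding remarks

For multiobjective integer linear fractional programs, no algorithmically verifiable condition on the data can be both necessary and sufficient for the existence of a Pareto solution. Constraint qualifications cannot help, since the problems in Theorem 4.1 have no constraints beyond $x\in\mathbb N^n$. Proposition 3.2 does characterize existence, but the search for the point $x$ in it cannot be bounded computably. Any positive rational tolerance turns the same family into one that is solved in polynomial time.

Three features of the construction are needed. With real variables, existence is decidable by Tarski's theorem. With at most two different nonconstant denominators, it is decidable by Theorem 3.1. If the denominators are bounded on $S$, as they are in [6], then $\nabla g_i$ vanishes on $K$, and (3.1) becomes a linear system independent of $x$.

The values of $n$ and $p$ produced by the proof are large, and we have not tried to reduce them. We do not know whether three denominators already suffice for undecidability. Our problems also contain pairs of opposed objectives, so all their feasible points are weakly Pareto optimal. Whether the existence of a weak Pareto solution is decidable is not settled here.
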